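# The Capacity of Sigmoid Autoencoders: Sharp Weight-Free Bounds on the Generalization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverse to the universal approximation theorem should tell us, from the architecture and the data alone, when an autoencoder must fail. We prove such a theorem for autoencoders with a sigmoid output layer and show that it is sharp. The architecture enters only through the output dimension $d$ and the width $m$ of the last hidden layer. The depth, the weights and the encoder are arbitrary. For data of differential entropy $h$, the generalization mean squared error is at least $(d-m)^3e^{2h/(d-m)}/(2\pi e^3d^2)$, which is optimal up to an absolute constant for all $d$, $m$ and $h$. For i.i.d. coordinates that equal $0$ with probability $p$, equal $1$ with probability $q$, and have no heavy atom in between, we find the exact capacity. The error can be made to vanish when $m/d$ exceeds the harmonic mean of $1-p$ and $1-q$, and it is of order $d$ below that value. The same argument gives the best possible capacity of a perceptron with biased labels, and the best phase transition, over all matrices, for box-constrained compressed sensing.

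## 1 Introduction

An autoencoder passes a sample $X\sim\mathcal D$, supported on $[0,1]^d$, through narrower layers and tries to reproduce it. Its generalization error is the population mean squared error (MSE). Two extreme cases are well understood. With a linear output layer, no network improves on principal component analysis (PCA) (Bourlard & Kamp, 1988). With a decoder that need only be Lipschitz, the lossless compression rate of a memoryless discrete-continuous mixture is its information dimension (Wu & Verdú, 2010). The autoencoders commonly used for images end in a sigmoid layer and belong to neither case.

Venkatasubramanian et al. (2025) sought an inverse of the theorem of Cybenko (1989) for these networks: a lower bound on the MSE in terms of the architecture and the differential entropy $h_{\mathcal D}$. Their bound also involves a Lipschitz constant $K$ of the decoder, and it tends to zero as $K$ grows. Unless $K$ is very small, it is positive only when the latent dimension $l$ is below $d/2$. It is also vacuous when pixels take the values $0$ or $1$ with positive probability, since then $h_{\mathcal D}=-\infty$. Pfaffian geometry gives volume estimates that do not involve the weights, but in general their constants grow exponentially with the size of the network (Lezeau & Lotz, 2026).

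A separate line of work studies the output layer itself. Cover (1965) showed that $d$ fair random labels can be realized from $m$ features when $m/d>1/2$, and cannot when $m/d<1/2$. For labels that are positive with small probability $q$, Gaussian weights require $m/d\approx2q\log(1/q)$ (Gardner, 1988; Baldi & Vershynin, 2021). Grivas et al. (2024) call this restriction the *sigmoid bottleneck*, and design a layer that realizes every label vector with fewer than $m$ sign changes. In the other direction, Cover's count gives only $m/d\ge\min(q,1-q)$.

This paper determines the limits that the output layer imposes, over all weights and for real-valued as well as binary data. Let $m<d$ be the width of the last hidden layer. Our first result is

$$\mathbb E\|X-\mathcal A(X)\|^2\ \ge\ \frac{(d-m)^3}{2\pi e^3d^2}\exp\Big(\frac{2h_{\mathcal D}}{d-m}\Big).\tag{1}$$

No bound in terms of $d,m,h_{\mathcal D}$ is better by more than an absolute constant (Theorems 3.4 and 4.1).

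Our main result concerns i.i.d. coordinates with $\mathbb P[X_i=0]=p$, $\mathbb P[X_i=1]=q$, and no heavy atom in $(0,1)$. The error has a sharp transition at $m/d=C(p,q)$, where

$$C(p,q)=\frac{2(1-p)(1-q)}{2-p-q}\tag{2}$$

(Theorem 6.3). This is a source coding theorem for sigmoid autoencoders. For Bernoulli data, the Gini impurity $2q(1-q)$ takes the place of the entropy.

**Motivation.** A lower bound can exclude an architecture before training only if it covers every weight that training might reach. It is most useful when it also shows which architectures cannot be excluded. Our bounds have both properties. They also identify the relevant layer: a latent layer of dimension one costs nothing when the layers around it are large, whereas no amount of depth compensates for a narrow last hidden layer.

## 2 Background

**Autoencoders.** Let $\phi(v)=1/(1+e^{-v})$ act coordinatewise. We consider all maps

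$$\mathcal A(x)=\phi(Wu(x)+b),\qquad W\in\mathbb R^{d\times m},\quad b\in\mathbb R^d,$$

where the measurable map $u:[0,1]^d\to\mathbb R^m$ stands for all earlier layers. If the decoder has a single layer, then $m=l$. Throughout, $1\le m<d$, $k=d-m$, and logarithms are natural. Every reconstruction lies in $\mathcal M=\phi(W\mathbb R^m+b)$, so the MSE is at least

$$\mathcal E(\mathcal D,m)=\inf_{W,b}\ \mathbb E\,\mathrm{dist}(X,\mathcal M)^2.\tag{3}$$

Nothing is lost in passing to this quantity.

**Lemma 2.1.** *$\mathcal E(\mathcal D,m)$ is the infimum of the generalization MSE over finite networks with a sigmoid after every layer and last hidden width $m$. This remains true if the latent dimension is required to be one.*

*Proof.* See Appendix A.1. □

**Information-Theoretic Inequalities.** We use two standard results. The first restates the nonnegativity of relative entropy.

**Theorem 2.2** (Gibbs' Inequality). *(Cover & Thomas, 2006, Theorems 2.6.3 and 8.6.1) If $f\ge0$ and $0<\int e^{-f}<\infty$, then $h_{\mathcal D}\le\mathbb Ef(X)+\log\int_{\mathbb R^d}e^{-f}$. For laws $P,P'$ on a finite set, $\mathbb E_Pf\ge-\log\mathbb E_{P'}e^{-f}-\mathrm{KL}(P\|P')$.*

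**Theorem 2.3** (Bounded Differences). *(McDiarmid, 1989) If $X$ has $d$ independent coordinates, and changing one of them changes $f$ by at most $c$, then $\mathbb P[f(X)\ge\mathbb Ef(X)+t]\le e^{-2t^2/(c^2d)}$ for $t\ge0$.*

**Form of Bound.** We first look for the best function $\mathcal F$ with $\mathcal E(\mathcal D,m)\ge\mathcal F(d,m,h_{\mathcal D})$. Since $-h_{\mathcal D}$ is the relative entropy of $\mathcal D$ with respect to the uniform law, such a bound suits data with a density. For saturated data, Section 5 replaces the uniform law by other product laws.

## 3 Lower Bound From Random Boxes

The set $\mathcal M$ can bend arbitrarily sharply when the weights are large. Axis-parallel boxes are insensitive to this, because $\phi^{-1}$ maps boxes to boxes. We therefore count boxes first, and recover Euclidean distance by choosing their sides at random.

The first step is a form of the generalized Sauer lemma of Haussler & Long (1995).

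**Lemma 3.1.** *Place $n_i$ thresholds on the $i$th axis, and let the level of $v_i$ be the number of them that are at most $v_i$. An affine subspace of $\mathbb R^d$ of dimension at most $m$ realizes at most $\sum_{|B|\le m}\prod_{i\in B}n_i$ level vectors, where $B$ ranges over subsets of $\{1,\dots,d\}$.*

*Proof.* See Appendix A.2. □

**Lemma 3.2.** *For every box $J=\prod_i(-a_i/2,a_i/2)$,*

$$\mathrm{vol}(\mathcal M+J)\le\sum_{|B|\le m}\ \prod_{i\notin B}a_i.$$

*Proof.* See Appendix A.2. □

The next integral is, up to scaling, the Wills functional in the form given by Hadwiger (1975).

**Lemma 3.3.** *For every $w>0$,*

$$\int_{\mathbb R^d}e^{-\pi\,\mathrm{dist}(x,\mathcal M)^2/w^2}\,dx\le\sum_{j=k}^d\binom djw^j.$$

*Proof.* See Appendix A.2. □

### 3.1 Lower Bound on the Generalization Error

**Theorem 3.4.** *For every $\mathcal D$ with $h_{\mathcal D}>-\infty$,*

$$\mathcal E(\mathcal D,m)\ \ge\ \mathcal F(d,m,h_{\mathcal D}):=\sup_{w>0}\frac{w^2}{\pi}\Big(h_{\mathcal D}-\log\sum_{j=k}^d\binom djw^j\Big)\ \ge\ \frac{k^3e^{2h_{\mathcal D}/k}}{2\pi e^3d^2}.\tag{4}$$

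*Proof.* See Appendix A.3. □

The decoders trained by Venkatasubramanian et al. have $m=(d+l)/2$. For them, Eq. (4) is positive for every $l<d$, with no constraint on the weights.

## 4 Properties of the Lower Bound

To assess Eq. (4), let $\mathcal E^*(d,m,h)$ be the infimum of $\mathcal E(\mathcal D,m)$ over all $\mathcal D$ with $h_{\mathcal D}\ge h$. The bound has the right order everywhere, and the right constant in the low-entropy limit.

**Theorem 4.1.** *For all $1\le m<d$ and $-\infty<h\le0$,*

$$\frac{1}{2\pi e^3}\,\frac{k^3e^{2h/k}}{d^2}\ \le\ \mathcal E^*(d,m,h)\ \le\ 8\,\frac{k^3e^{2h/k}}{d^2}.$$

*Proof.* See Appendix B.1. □

**Theorem 4.2.** *For fixed $d$ and $m$, as $h\to-\infty$,*

$$\mathcal E^*(d,m,h)\sim\mathcal F(d,m,h)\sim\frac{k}{2\pi e}\exp\Big(\frac2k\Big[h-\log\binom dm\Big]\Big).$$

*Proof.* See Appendix B.2. □

The last expression is the classical bound on estimation error in $k$ dimensions, with the entropy reduced by exactly $\log\binom dm$.

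**Remark 4.3.** Only the uniform law has $h_{\mathcal D}=0$. Its optimal error is therefore of order $(d-m)^3/d^2$, whereas PCA gives $(d-m)/12$.

## 5 Lower Bound for Saturated Data

Fix thresholds $0<t_1<\dots<t_n<1$. Let $Q(x)\in\{0,\dots,n\}^d$ be the level vector of $x$, and let $\mathcal S=Q(\mathcal M)$. We bound the probability of $\mathcal S$ under a product law $\nu^{\otimes d}$, where $\nu=(\nu_0,\dots,\nu_n)$ has positive entries. In this section, $p=\nu_0$ and $q=\nu_n$.

**Assumption 5.1.** *For $0<c<n$,*

$$\nu_c\le\eta(p,q):=\min\Big\{\frac{p(1-p)}{1-q},\ \frac{q(1-q)}{1-p}\Big\}.$$

The assumption is empty when $n=1$. For $1\le\kappa<1/\max(p,q)$ and $r\in[0,1]$, put

$$\rho_\kappa=\sqrt{\frac{(1-p)(1-q)}{(1-\kappa p)(1-\kappa q)}},\qquad\gamma(r)=\sup_\kappa\big[(1-r)\log\kappa-r\log\rho_\kappa\big].\tag{5}$$

The function $\gamma$ is nonincreasing. At $\kappa=1$, the bracket vanishes and has derivative $1-r/C(p,q)$. Hence

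$$\gamma(r)>0\quad\text{whenever}\quad r<C(p,q).\tag{6}$$

**Theorem 5.2.** *Under Assumption 5.1, for all $W$ and $b$,*

$$\nu^{\otimes d}(\mathcal S)\le(m+1)\,e^{-d\gamma(m/d)}.$$

*Proof.* See Appendix C.2. □

The proof charges each cell of a hyperplane arrangement to its lowest vertex. A vertex can be the unique minimizer of one random linear program, and the unique maximizer of another. Each role gives a probability inequality, and Hölder's inequality combines the two.

These ingredients come from the study of polytopes. Clarkson (1993) counted local minima of arrangements by random sampling. Reversing the objective is central to the Upper Bound Theorem (McMullen, 1970) and to its extension to levels (Mulmuley, 1993). Wagner (2006) proved that cyclic arrangements maximize the number of low-level vertices up to a factor of four; see Streltsova & Wagner (2025) for the status of the exact conjecture. The case $n=1$ of Theorem 5.2 is a relative of Wagner's bound, for cells instead of vertices. Real-valued data require many thresholds per coordinate, and then the two programs must have different laws.

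Theorem 5.2 yields a bound for arbitrary data, including data with dependent coordinates. Write $\nu_{\min}=\min_c\nu_c$.

**Theorem 5.3.** *Let $\nu$ satisfy Assumption 5.1, let $\mathcal D$ be arbitrary, and let $P$ be the law of $Q(X)$. Suppose that*

$$\Delta:=\gamma(m/d)-\frac{\mathrm{KL}(P\|\nu^{\otimes d})+\log(m+1)}{d}>0.$$

*For $\delta>0$, let $\varepsilon_\delta$ be the expected fraction of coordinates of $X$ at distance less than $\delta$ from a threshold. Then*

$$\mathcal E(\mathcal D,m)\ge\delta^2d\,\Big[\frac{\Delta}{2\log(2/(\Delta\nu_{\min}))}-\varepsilon_\delta\Big].$$

*Proof.* See Appendix C.3. □

For binary data one takes $t_1=\delta=1/2$, so that $\varepsilon_\delta=0$.

**Remark 5.4.** The lower bounds use only that $\phi$ is an increasing homeomorphism onto $(0,1)$. By pointwise approximation, they hold for every continuous nondecreasing output activation with values in $[0,1]$. They also hold for ReLU outputs, since clipping at $1$ cannot increase the error.

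## 6 The Capacity Theorem

### 6.1 Memoryless Data

Let $\mathcal D=\mu^{\otimes d}$, where $p=\mu(\{0\})<1$ and $q=\mu(\{1\})<1$.

**Assumption 6.1.** *Every atom of $\mu$ in $(0,1)$ has mass less than $\eta(p,q)$. If $\mu$ has finite support, equality is allowed.*

The matching output layer evaluates polynomials. The construction follows the evenness condition of Gale (1963), and for binary data it is the sign-change construction used by Grivas et al. (2024).

**Lemma 6.2.** *Let $W_{ij}=i^{\,j-1}$ and $b=0$. If $m\ge C(p,q)d$, then*

$$\mathbb P[\mathrm{dist}(X,\mathcal M)>0]\le\exp\Big(-\frac{2(m-C(p,q)d)^2}{9d}\Big).$$

*Proof.* See Appendix D.1. □

**Theorem 6.3.** *Let $\mu$ satisfy Assumption 6.1. Fix $r\in(0,1)$ and let $m=\lfloor rd\rfloor$. There is $c=c(\mu,r)>0$ such that, for all large $d$,*

$$\mathcal E(\mu^{\otimes d},m)\le e^{-cd}\ \text{ if }r>C(p,q),\qquad\mathcal E(\mu^{\otimes d},m)\ge cd\ \text{ if }r<C(p,q).$$

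*Proof.* See Appendix D.2. □

Table 1 lists some cases. A linear output layer needs rate $1$ in all of them.

Table 1: The critical value of $m/d$.

| Law of one coordinate | Capacity |
|---|---|
| No atoms | $1$ |
| Bernoulli with mean $q$ | $2q(1-q)$ |
| Zero with probability $1-s$, with no other atom | $2s/(1+s)$ |
| Uniform on $\{0,1/n,\dots,1\}$ | $n/(n+1)$ |

### 6.2 Dependent Data

For binary data, the amount of relative entropy tolerated by Theorem 5.3 cannot be increased at leading order. The extremal sources are Markov chains.

**Corollary 6.4.** *Let $X$ be a stationary Markov chain on $\{0,1\}$ with switching probabilities $\alpha,\beta>0$, where $\alpha+\beta\le1$. Put $r^*=2\alpha\beta/(\alpha+\beta)=\mathbb P[X_1\ne X_2]$. Then $\mathcal E(\mathcal D,\lfloor rd\rfloor)/d$ tends to zero if $r>r^*$, and has a positive lower limit if $r<r^*$.*

*Proof.* See Appendix D.3. □

### 6.3 Perceptrons and Compressed Sensing

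Reading the rows of $W$ as data points extends Cover's threshold to biased labels.

**Corollary 6.5.** *Label $d$ points of $\mathbb R^{\lfloor rd\rfloor}$ independently, each positive with probability $q\in(0,1)$. If $r<2q(1-q)$, the probability that a hyperplane through the origin strictly separates the two classes is exponentially small in $d$, uniformly over all point sets. If $r>2q(1-q)$, it tends to one for the points $(1,i,i^2,\dots)$, $1\le i\le d$.*

*Proof.* Apply Theorem 5.2 with $n=1$, $t_1=1/2$ and $b=0$, together with Eq. (6) and Lemma 6.2. □

Say that $G\in\mathbb R^{m\times d}$ *recovers* $x$ if $x$ is the only solution of $Gx'=Gx$ in $[0,1]^d$. For Gaussian matrices, recovery has threshold $1-(p+q)/2$ (Donoho & Tanner, 2010). The best matrices lower this by exactly $(p-q)^2/(2(2-p-q))$.

**Corollary 6.6.** *Let $X\sim\mu^{\otimes d}$, where $\mu$ is any law on $[0,1]$ with $p,q<1$, and let $m=\lfloor rd\rfloor$. If $r<C(p,q)$, the probability that $G$ recovers $X$ is exponentially small in $d$, uniformly in $G$. If $r>C(p,q)$, it tends to one for $G_{ji}=i^{\,j-1}$.*

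*Proof.* See Appendix D.3. □

## 7 Limitations

Our bounds say nothing when $m\ge d$. They complement bounds involving $l$ and $K$, which can be larger when the weights are tightly constrained. The matching constructions use large weights and do not limit the size of the earlier layers, and we do not claim that training finds them.

Below capacity, we determine the order of the error but not its constant. Some condition on interior atoms is needed in Theorem 6.3, as the constant source $X_i=1/2$ shows. We have not determined the capacity for heavy interior atoms, or for independent coordinates with different laws.

## 8 Conclusion

The width of the last hidden layer places a floor under the generalization error of a sigmoid autoencoder, whatever its depth and weights. As a function of differential entropy, we have found this floor up to an absolute constant. For memoryless data without heavy interior atoms, it disappears exactly when the relative width passes the harmonic mean of $\mathbb P[X_i>0]$ and $\mathbb P[X_i<1]$.

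# Appendix

Appendix A covers Sections 2 and 3. Appendices B, C and D cover Sections 4, 5 and 6.

## A Lower Bound From Random Boxes

### A.1 Reduction to the Output Layer

*Proof of Lemma 2.1.* Every network has MSE at least $\mathcal E(\mathcal D,m)$. For the converse we use Cybenko's theorem: linear combinations of sigmoid units are uniformly dense in the continuous functions on a cube.

Fix $W$, $b$ and $\varepsilon>0$. By dominated convergence along a dense sequence, there are $y_1,\dots,y_N\in\mathbb R^m$ with

$$\mathbb E\min_j\|X-\phi(Wy_j+b)\|^2\le\mathbb E\,\mathrm{dist}(X,\mathcal M)^2+\varepsilon.$$

After an affine change of the variable $y$, which leaves $\mathcal M$ unchanged, all $y_j$ lie in $(0,1)^m$. Let $j(x)$ be the first minimizing index. By the theorems of Lusin and Cybenko, some network $f$ with one hidden layer satisfies $|f(X)-j(X)|\le1/3$ with probability at least $1-\varepsilon$. Take $\phi(f(x))$ as the scalar latent variable.

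Choose a continuous $g:[0,1]\to\mathbb R^m$ equal to $\phi^{-1}(y_j)$ on $\phi([j-\frac13,j+\frac13])$ for each $j$. Approximate it uniformly by a network $\tilde g$ with one hidden layer, and put $u(x)=\phi(\tilde g(\phi(f(x))))$. For a close enough approximation, the MSE is at most $\mathbb E\,\mathrm{dist}(X,\mathcal M)^2+(d+2)\varepsilon$. □

### A.2 Volume Estimates

*Proof of Lemma 3.1.* We use induction on $d$, the case $d=0$ being trivial. Call the subspace $V$. If $v_d$ is constant on $V$, the claim follows from the case $d-1$.

Otherwise, fix a level vector $z'$ of the first $d-1$ coordinates. The points of $V$ that realize it form a convex set, on which $v_d$ ranges over an interval. Thus the number of extensions of $z'$ is at most one plus the number of thresholds $\tau$ for which $z'$ is realized on $V\cap\{v_d=\tau\}$. Each such slice has dimension at most $m-1$. Sum over $z'$, and apply the induction hypothesis to the projections of $V$ and of the $n_d$ slices. These give the terms with $d\notin B$ and with $d\in B$, respectively. □

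*Proof of Lemma 3.2.* Let $\Lambda$ be a uniformly random translate of $\prod_ia_i\mathbb Z$. Since $J=-J$,

$$\mathrm{vol}(\mathcal M+J)=\Big(\prod_ia_i\Big)\,\mathbb E\,\#\{x\in\Lambda:(x+J)\cap\mathcal M\ne\emptyset\}.$$

The boxes $x+J$ are the open cells of a grid. Let $n_i$ count its walls in $(0,1)$ on the $i$th axis. The $n_i$ are independent, with means $1/a_i$. Use the images of these walls under $\phi^{-1}$ as thresholds. Distinct cells that meet $\mathcal M$ give distinct level vectors of $W\mathbb R^m+b$. By Lemma 3.1, the expectation is at most $\sum_{|B|\le m}\prod_{i\in B}a_i^{-1}$. □

*Proof of Lemma 3.3.* Give $J$ independent random sides with $\mathbb P[a_i/2>t]=e^{-\pi t^2/w^2}$ for $t\ge0$. Then $\mathbb Ea_i=w$. For every $z\in\mathcal M$,

$$e^{-\pi\|x-z\|^2/w^2}=\mathbb P[x-z\in J]\le\mathbb P[x\in\mathcal M+J].$$

Take the supremum over $z$ and integrate over $x$. By Tonelli's theorem and Lemma 3.2, the integral is at most $\mathbb E\,\mathrm{vol}(\mathcal M+J)\le\sum_{|B|\le m}w^{d-|B|}$. □

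### A.3 The Entropy Bound

*Proof of Theorem 3.4.* Theorem 2.2 with $f=\pi\,\mathrm{dist}(\cdot,\mathcal M)^2/w^2$, followed by Lemma 3.3, gives the first inequality. For the second, write $h=h_{\mathcal D}\le0$ and take $w=(k/d)e^{h/k-3/2}$. Since $dw/k\le1$,

$$\sum_{j\ge k}\binom djw^j\le\Big(\frac{dw}k\Big)^k\Big(1+\frac kd\Big)^d\le\Big(\frac{edw}k\Big)^k=e^{h-k/2}.$$

Hence $\mathcal F\ge kw^2/(2\pi)$, which is the stated value. □

## B Properties of the Lower Bound

### B.1 Optimal Order

*Proof of Theorem 4.1.* The lower bound is Theorem 3.4. For the upper bound, split the coordinates into $k$ blocks, each of size at least $\lfloor d/k\rfloor\ge d/(2k)$. Let $W\mathbb R^m+b$ be the affine subspace on which every block has sum $-T$.

Given $x\in(0,1)^d$, reproduce exactly all coordinates except the smallest one in each block. The remaining outputs tend to $0$ as $T\to\infty$. By bounded convergence, any $\mathcal D$ with a density satisfies

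$$\mathcal E(\mathcal D,m)\le\sum_{\text{blocks}}\mathbb E\,Y^2,$$

where $Y$ is the minimum over the block.

For a block of size $g$, the variable $1-(1-Y)^g$ is uniform on $[0,1]$ under Lebesgue measure. Put $t=e^{h/k}$, and let $\mathcal D$ be uniform on the set where this variable is at most $t$ in every block. Then $h_{\mathcal D}=k\log t=h$. With $U$ uniform on $[0,1]$, the minimum $Y$ is distributed as

$$1-(1-tU)^{1/g}\le-\frac1g\log(1-tU)\le-\frac tg\log(1-U),$$

where the last step is convexity. Thus $\mathbb EY^2\le2t^2/g^2\le8k^2t^2/d^2$. Summing over the blocks proves the claim. □

### B.2 Optimal Constant

*Proof of Theorem 4.2.* Define $w$ by $\binom dkw^k=e^{h-k/2}$. As $h\to-\infty$, we have $w\to0$, and Eq. (4) gives $\mathcal F\ge(w^2/\pi)(k/2-O(w))$. This is asymptotic to the stated expression. Since $\mathcal F\le\mathcal E^*$, it remains to bound $\mathcal E^*$ from above.

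Choose $W$ with all $m\times m$ minors nonzero, and $b_0$ such that no $m+1$ coordinates of $Wy+b_0$ vanish together. Use the bias $b=Tb_0$, and fix $\delta\in(0,1/2)$. For each $B$ with $|B|=m$, the set $\mathcal M$ is a graph over the coordinates in $B$. Over $[\delta,1-\delta]^B$, each remaining preactivation is a nonzero multiple of $T$ plus a bounded term. Fix $T$ so large that, for every $B$, the corresponding outputs are within $\delta/2$ of $\{0,1\}$. By compactness, they stay a positive distance from $\{0,1\}$.

Generate $X$ as follows. Choose $B$ uniformly, choose $X_B$ uniformly in $[\delta,1-\delta]^B$, and take the point of $\mathcal M$ above it. Add to each of the other $k$ coordinates an independent copy of $\sigma\xi$, where $\xi$ is a standard normal variable conditioned on $|\xi|\le1/\delta$. For small $\sigma$, the vector $X$ lies in the cube and determines $B$. Therefore

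$$h_{\mathcal D}=\log\binom dm+m\log(1-2\delta)+k\log\sigma+kh(\xi),\qquad\mathcal E(\mathcal D,m)\le k\sigma^2\,\mathbb E\xi^2.$$

For every sufficiently negative $h$, we can choose $\sigma$ so that $h_{\mathcal D}=h$. The error is then at most the stated expression multiplied by $2\pi e\,\mathbb E\xi^2\,e^{-2h(\xi)}(1-2\delta)^{-2m/k}$. This factor tends to one as $\delta\to0$. □

## C Lower Bound for Saturated Data

Write $v(y)=Wy+b$ and $\tau_c=\phi^{-1}(t_c)$, with $\tau_0=-\infty$ and $\tau_{n+1}=\infty$.

### C.1 Two Random Linear Programs

Say that $(W,b)$ is *generic* if any $m$ rows $W_i$ are independent and no $v(y)$ has $m+1$ coordinates at thresholds. Generic pairs are dense. Fix one, and fix $g\in\mathbb R^m$ outside the span of any $m-1$ rows.

A *vertex* is a point $y$ at which exactly $m$ coordinates of $v(y)$ lie at thresholds. If $B$ indexes these coordinates, then $g=\sum_{i\in B}\lambda_iW_i$ uniquely, and every $\lambda_i$ is nonzero. Define the *state* of coordinate $i$ at $y$ by

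$$s_i(y)=\begin{cases}c&\text{if }\tau_c<v_i(y)<\tau_{c+1},\\ c^+&\text{if }v_i(y)=\tau_c\text{ and }\lambda_i>0,\\ c^-&\text{if }v_i(y)=\tau_c\text{ and }\lambda_i<0.\end{cases}$$

Let $\bar s$ be the state $s$ with the superscripts $+$ and $-$ exchanged. A random pair of integers $0\le L\le R\le n+1$ assigns to the states the weights

$$\omega(c)=\mathbb P[L\le c<R],\qquad\omega(c^+)=\mathbb P[L=c],\qquad\omega(c^-)=\mathbb P[R=c].$$

**Lemma C.1.** *For any such pair, with sums taken over all vertices,*

$$\sum_y\prod_i\omega(s_i(y))\le1\qquad\text{and}\qquad\sum_y\prod_i\omega(\bar s_i(y))\le1.$$

*Proof.* Take independent copies $(L_i,R_i)$, and let $\mathcal P=\{y':\tau_{L_i}\le v_i(y')\le\tau_{R_i}\text{ for all }i\}$. The product $\prod_i\omega(s_i(y))$ is the probability that, for every $i$, the pair $(L_i,R_i)$ satisfies the condition defining $\omega(s_i(y))$. On this event $y\in\mathcal P$, and for every $y'\in\mathcal P$, each term of

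$$g\cdot(y'-y)=\sum_{i\in B}\lambda_i\big(v_i(y')-v_i(y)\big)$$

is nonnegative. All terms vanish only if $y'=y$. Thus $y$ is the unique minimizer of $g$ on $\mathcal P$, so the events belonging to different vertices are disjoint. The second inequality is the first one applied to $-g$. □

Fix $1\le\kappa<1/\max(p,q)$, and put $\alpha=1-\kappa p$ and $\beta=1-\kappa q$.

**Lemma C.2.** *Under Assumption 5.1, there are two random pairs whose weights satisfy $\omega_1(c),\omega_2(c)\ge\kappa\nu_c$ for $0\le c\le n$ and, for $1\le c\le n$,*

$$\omega_1(c^+)=\frac{\alpha\nu_c}{1-p},\quad\omega_1(c^-)=\frac{\beta\nu_{c-1}}{1-q},\qquad\omega_2(c^+)=\frac{\alpha\nu_{c-1}}{1-q},\quad\omega_2(c^-)=\frac{\beta\nu_c}{1-p}.\tag{7}$$

*Proof.* For each pair, Eq. (7) prescribes total masses $\alpha$ and $\beta$ for $L$ and $R$ on $\{1,\dots,n\}$. Complete the marginal laws by $\mathbb P[L=0]=\kappa p$ and $\mathbb P[R=n+1]=\kappa q$. It suffices to show that

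$$D(c):=1-\mathbb P[L>c]-\mathbb P[R\le c]-\kappa\nu_c\ge0\qquad(0\le c\le n).$$

Indeed, the quantile coupling then has $L\le R$, and $\omega(c)=D(c)+\kappa\nu_c$.

We have $D(0)=D(n)=0$. For $0<c<n$, put $s=1-p-q$, $a=\sum_{0<j<c}\nu_j$ and $a'=s-\nu_c-a$. For the two pairs,

$$D_1(c)=1-\frac{\alpha(a'+q)}{1-p}-\frac{\beta(a+p)}{1-q}-\kappa\nu_c,$$

$$D_2(c)=1-\frac{\alpha(a'+\nu_c)}{1-q}-\frac{\beta(a+\nu_c)}{1-p}-\kappa\nu_c.$$

Both are affine in $a\in[0,s-\nu_c]$, so we check the endpoints. At $a=0$, they simplify to

$$D_1(c)=(\kappa-1)\Big[\frac p{1-q}-\frac{\nu_c}{1-p}\Big],\qquad D_2(c)=(1+\kappa s)\Big[\frac p{1-q}-\frac{\nu_c}{1-p}\Big].$$

At $a'=0$, the same formulas hold with $p$ and $q$ exchanged. All four values are nonnegative by Assumption 5.1. □

### C.2 Counting Cells

*Proof of Theorem 5.2.* Fix $\kappa$ and write $\rho=\rho_\kappa$. Let $F(m)$ be the supremum of $\nu^{\otimes d}(\mathcal S)$ over $W\in\mathbb R^{d\times m}$ and $b$. Lemma C.2 implies $\kappa\nu_c\le1$ for all $c$, so $F(0)\le\kappa^{-d}$. We will show that

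$$F(m)\le F(m-1)+\kappa^{-(d-m)}\rho^m.\tag{8}$$

Since $\kappa\rho\ge1$, this gives $F(m)\le(m+1)\kappa^{-(d-m)}\rho^m$. Optimizing over $\kappa$ then proves the theorem.

1. **General position.** The *cell* of a level vector $z$ is $\{y:\tau_{z_i}<v_i(y)<\tau_{z_i+1}\text{ for all }i\}$. Choose a point realizing each $z\in\mathcal S$. Adding a small positive constant to every entry of $b$ puts each of these points in its cell, and a further small perturbation keeps it there. So it suffices to bound the total probability of the nonempty cells of a generic pair.

2. **Cells on which $g$ is unbounded below.** For large $T$, all of these meet the hyperplane $g\cdot y=-T$. This hyperplane has dimension $m-1$, so their total probability is at most $F(m-1)$.

3. **The other cells.** The closure of such a cell contains no line, because $W$ has rank $m$. Hence $g$ attains its minimum over the closure at a vertex $y$. By linear programming duality, the multipliers of tight lower constraints are positive, and those of tight upper constraints are negative. So $s_i(y)$ is $z_i$, $z_i^+$ or $(z_i+1)^-$. In particular $y$ determines $z$, and $\nu^{\otimes d}(z)=\prod_i\omega_0(s_i(y))$, where
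$$\omega_0(c)=\omega_0(c^+)=\nu_c,\qquad\omega_0(c^-)=\nu_{c-1}.$$

4. **Comparison of weights.** The ratio $(1-q)/(1-p)$ lies between $1$ and $\beta/\alpha$, since $\beta(1-p)-\alpha(1-q)=(\kappa-1)(p-q)$. Choose $\theta\in[0,\frac12]$ with $(\beta/\alpha)^{1-2\theta}=(1-q)/(1-p)$. Then
$$\alpha^{1-\theta}\beta^\theta=\frac{1-p}\rho,\qquad\beta^{1-\theta}\alpha^\theta=\frac{1-q}\rho.$$
By Lemma C.2, $\omega_0(s)=\rho\,\omega_1(s)^{1-\theta}\omega_2(\bar s)^\theta$ for every signed state $s$. For every unsigned state, $\omega_0(s)\le\kappa^{-1}\omega_1(s)^{1-\theta}\omega_2(\bar s)^\theta$.

5. **Summation.** Each vertex has exactly $m$ signed states. The cells of Step 3 therefore have total probability at most
$$\kappa^{-(d-m)}\rho^m\sum_y\Big(\prod_i\omega_1(s_i(y))\Big)^{1-\theta}\Big(\prod_i\omega_2(\bar s_i(y))\Big)^\theta.$$
By Hölder's inequality and Lemma C.1, the sum is at most one. This proves Eq. (8). □

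### C.3 From Cells to Squared Error

*Proof of Theorem 5.3.* Let $H(z)$ be the Hamming distance from $z$ to $\mathcal S$, and put $\lambda=\log(2/(\Delta\nu_{\min}))$. This is positive because $\Delta\le\gamma(m/d)\le\log(1/\nu_{\min})$. By Theorem 5.2,

$$\mathbb E_{\nu^{\otimes d}}e^{-\lambda H}\le\sum_{z\in\mathcal S}\prod_i(\nu_{z_i}+e^{-\lambda})\le\nu^{\otimes d}(\mathcal S)\Big(1+\frac\Delta2\Big)^d\le(m+1)e^{-d\gamma(m/d)+d\Delta/2}.$$

Theorem 2.2 now gives $\lambda\,\mathbb EH(Q(X))\ge d\Delta/2$.

Every point of $\mathcal M$ differs from $X$ in level in at least $H(Q(X))$ coordinates. Each such coordinate contributes at least $\delta^2$ to the squared distance, unless $X_i$ is at distance less than $\delta$ from a threshold. Taking expectations completes the proof. □

## D The Capacity Theorem

### D.1 Achievability

*Proof of Lemma 6.2.* The range of $W$ consists of the values at $1,\dots,d$ of polynomials of degree less than $m$. Given $x$, let $I=\{i:0<x_i<1\}$. Call two consecutive indices $i<i'$ of the complement of $I$ a *bad pair* if $i'-i-1$ and $x_i-x_{i'}$ have different parities. Let $N(x)$ be $|I|$ plus the number of bad pairs. The polynomial

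$$f(t)=\pm\prod_{j\in I}(t-j)\prod_{\text{bad }(i,i')}\big(t-i-\tfrac12\big)$$

has degree $N(x)$ and vanishes on $I$. With the right overall sign, it is negative where $x_i=0$ and positive where $x_i=1$.

Suppose $N(x)<m$. Choose $f_0$ of degree less than $m$ with $f_0(j)=\phi^{-1}(x_j)$ for $j\in I$. Then $\phi(f_0(i)+Tf(i))\to x_i$ for every $i$ as $T\to\infty$, so $\mathrm{dist}(x,\mathcal M)=0$.

Put $s=1-p-q$. We have $s<1$, since $C(p,q)\le m/d<1$. Two indices with $j$ indices between them form a bad pair with probability $2pqs^j$ for even $j$, and $(p^2+q^2)s^j$ for odd $j$. Hence

$$\frac{\mathbb EN(X)}d\le s+\frac{2pq+s(p^2+q^2)}{1-s^2}=\frac{2(s+pq)}{1+s}=C(p,q).$$

Changing one coordinate changes $N$ by at most three. Theorem 2.3 therefore bounds $\mathbb P[N(X)\ge m]$ by the stated quantity. □

### D.2 Converse

*Proof of Theorem 6.3.* The case $r>C(p,q)$ follows from Lemma 6.2, since squared distances in the cube are at most $d$. Let $r<C(p,q)$. We choose thresholds that are not atoms of $\mu$, so that the law $\nu$ of the level of $X_1$ has positive entries, satisfies Assumption 5.1, and has $C(\nu_0,\nu_n)>r$.

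If $\mu$ has finite support, Assumption 6.1 and $p,q<1$ force $p,q>0$. We then put one threshold between each two consecutive support points.

Otherwise $p+q<1$, and we first choose the outer thresholds $t_1<t_n$.

- If $\mu$ has no interior atom, choose them so that $\nu_0=p+\varepsilon$ and $\nu_n=q+\varepsilon$ for a small $\varepsilon>0$.
- If $\mu$ has an interior atom, then $p,q>0$, and we choose them close to $0$ and $1$.

In both cases, continuity lets us arrange that $\nu_0+\nu_n<1$, that $C(\nu_0,\nu_n)>r$, and that $\eta(\nu_0,\nu_n)$ is positive and exceeds the mass of every interior atom. Every point of $[t_1,t_n]$ then has a neighborhood of mass less than $\eta(\nu_0,\nu_n)$. By compactness, a fine enough subdivision at non-atoms satisfies Assumption 5.1. Merge any interval of mass zero into a neighbor.

Apply Theorem 5.3 with this $\nu$. The relative entropy is zero, so Eq. (6) gives $\Delta\ge\gamma(r)/2>0$ for large $d$. The quantity $\varepsilon_\delta$ does not depend on $d$ and tends to zero with $\delta$. A small fixed $\delta$ therefore gives $\mathcal E\ge cd$. □

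### D.3 Consequences

*Proof of Corollary 6.4.* For binary data, $N(X)$ is the number of switches, and $N(X)/d\to r^*$ by the ergodic theorem. The construction in Appendix D.1 settles the case $r>r^*$.

Let $r<r^*$, and let $\alpha$ be the probability of switching from $0$ to $1$. If $\alpha+\beta=1$, the coordinates are independent and Theorem 6.3 applies. Otherwise, put

$$\kappa=2-\alpha-\beta>1,\qquad p=\frac{1-\alpha}\kappa,\qquad q=\frac{1-\beta}\kappa,\qquad\nu=(p,q).$$

Then $\rho_\kappa^2=pq/(\alpha\beta)$. Relative to $\nu$, a step without a switch has likelihood ratio $\kappa$. The two kinds of switch have ratios $\alpha/q$ and $\beta/p$, and each has probability $r^*/2$. Thus

$$\mathrm{KL}(P\|\nu^{\otimes d})=d\big[(1-r^*)\log\kappa-r^*\log\rho_\kappa\big]+O(1).$$

By Eq. (5), $\Delta\ge(r^*-r)\log(\kappa\rho_\kappa)-o(1)$. Theorem 5.3 with $t_1=\delta=1/2$ completes the proof. □

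*Proof of Corollary 6.6.* Recovery fails exactly when some nonzero $\xi\in\ker G$ has $\xi_i\ge0$ where $x_i=0$, and $\xi_i\le0$ where $x_i=1$. This condition ignores the values of the interior coordinates. We may therefore take the part of $\mu$ in $(0,1)$ to be uniform, so that Assumption 6.1 holds.

Let $G_{ji}=i^{\,j-1}$ and suppose $N(x)<m$. For $\xi\in\ker G$ with these signs, and $f$ as in Appendix D.1, we have $\sum_if(i)\xi_i=0$ with every term nonpositive. Hence $\xi$ is supported on $I$. Since $|I|<m$, the corresponding columns of $G$ are independent, and $\xi=0$. The tail bound on $N(X)$ settles the case $r>C(p,q)$.

Now let $G$ be arbitrary, and suppose it recovers $x$. Put $x^\varepsilon=(1-\varepsilon)x+\frac\varepsilon2\mathbf 1$. Let $z^\varepsilon$ maximize the sum of the binary entropies of the coordinates over $\{z\in[0,1]^d:Gz=Gx^\varepsilon\}$. This set meets the open cube, and binary entropy has infinite slope at its endpoints, so $z^\varepsilon\in(0,1)^d$. By Lagrange's condition, $z^\varepsilon\in\mathcal M=\phi(G^{\mathsf T}\mathbb R^m)$.

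As $\varepsilon\to0$, every limit point of $z^\varepsilon$ solves $Gz=Gx$ and so equals $x$. Thus $x$ lies in the closure of $\mathcal M$. For $r<C(p,q)$, use the thresholds of Appendix D.2. Almost surely no coordinate of $X$ is at a threshold, so recovery implies $Q(X)\in\mathcal S$. By Theorem 5.2, this has probability at most $(m+1)e^{-d\gamma(r)}$. □
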